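\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\HH{\mathbb H}
\def\Var{\operatorname{Var}}
\def\tr{\operatorname{tr}}
\def\KL{\operatorname{KL}}

\begin{document}

\title{Testing for white noise in functional time series\\ with limited memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $L^2$-distance between the spectral density operator of a functional time series and the closest white noise involves the autocovariances at all lags. We determine how accurately the squared distance can be estimated and tested if every curve is seen only once and only $s$ bits are retained between two observations. For $T$ observations of an $L$-dependent series and $s\le L$, the smallest detectable deviation from white noise is $L/(T\sqrt s)$, up to logarithmic factors. Testing for a relevant deviation with threshold $\Delta$ adds the term $\sqrt{\Delta L/(Ts)}$, and more than $L$ bits do not improve these rates. In particular, a deviation of fixed size can be detected with polylogarithmic memory, even if it occurs at unknown lags proportional to the sample size and the curves are infinite dimensional. The rates are attained by products of periodogram-type statistics at random frequencies, which are observed over periods of different lengths. The lower bounds apply to all one-pass procedures and hold already for scalar Gaussian moving averages.
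\end{abstract}

\section{Introduction}\label{sec1}

Tests for white noise are a basic diagnostic tool in time series analysis. The portmanteau tests that go back to Box and Pierce (1970) add up squared autocorrelations to some maximal lag $L$, and frequency domain tests such as that of Hong (1996) compare a spectral density estimate with a constant. The smallest deviations that can be detected in Gaussian models are well understood [see Ermakov (1994) and Butucea and Zgheib (2016)]. For functional data, time domain tests were developed by Gabrys and Kokoszka (2007) and Horv\'ath et al.\ (2013), and spectral tests by Zhang (2016) and Characiejus and Rice (2020) [see also Chang et al.\ (2026) for high-dimensional functional series].

Bagchi et al.\ (2018), building on Dette et al.\ (2011), took a different route. They measure the deviation from white noise by the squared $L^2$-distance $M_0^2$ between the spectral density operator and its best constant approximation, and they estimate it without smoothing, from products of periodograms at adjacent frequencies. This also gives confidence intervals and tests for relevant deviations. Their statistic has a feature which seems to have gone unnoticed. To update an autocovariance at lag $L$ one keeps the last $L$ curves. A product of two periodograms, in contrast, responds to all lags and requires only two running Fourier sums. This raises the question studied here: \emph{how much of the past must be remembered in order to tell how far a series is from white noise?}

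Inference with limited memory has mainly been studied for observations that are independent given the parameter [see the survey of Berg et al.\ (2024), and Garg et al.\ (2026) and arXiv:2612.42591 for recent work]. Dagan and Shamir (2018) treat the detection of two correlated coordinates in i.i.d.\ vectors, and Diakonikolas et al.\ (2019) treat goodness-of-fit tests for discrete distributions. Crouch and McGregor (2011) use Fourier sketches to find periodicity in deterministic streams. The result closest to ours is that of Hadar et al.\ (2019), who show that two parties exchanging $s$ bits can estimate the correlation of their samples with accuracy $s^{-1/2}$ and no better. That problem corresponds to a single known lag. We are not aware of a trade-off between memory and accuracy for an omnibus test of serial correlation, even for scalar data.

In the present paper we find this trade-off. For an $L$-dependent series and a memory of $s$ bits, the hypotheses $M_0^2\le\Delta$ and $M_0^2\ge\Delta+\rho$ can be distinguished if and only if, up to powers of $\log T$, the gap $\rho$ is at least
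\begin{equation}\label{rate}
\varrho(\Delta)=\frac{L}{T\sqrt{\bar s}}+\sqrt{\frac{\Delta L}{T\bar s}},\qquad \bar s=\min\{s,L\}.
\end{equation}
A single estimator attains this rate for all $\Delta$, and the dimension of the curves plays no role. The main difficulty is the lower bound for the first term. A single lag gives only $L/(T\bar s)$, so that the correlation has to be spread at random over all lags. A procedure could then learn about the correlations and use them for prediction at the same time. We control both effects by showing that the log-density of a suitable mixture of stationary Gaussian laws has nearly the Hessian of white noise. This allows us to remove the dependence one dyadic time scale at a time.

The model is described in Section \ref{sec2}. Section \ref{sec3} contains the estimator and the two main theorems, and Section \ref{sec4} their consequences for confidence intervals and tests. The proofs are given in Sections \ref{sec6}, \ref{sec7} and \ref{sec8}.

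\section{Notations and preliminaries}\label{sec2}

Let $\HH=L^2([0,1],\R)$, with orthonormal basis $\{e_i\}_{i\ge1}$. Let $\{X_t\}_{t\in\mathbb Z}$ be a centered, strictly stationary series in $\HH$ with $\E\|X_0\|^2<\infty$. Its autocovariance and spectral density kernels are
\[
r_h(\tau,\sigma)=\E[X_h(\tau)X_0(\sigma)],\qquad f_\omega=\frac1{2\pi}\sum_{h\in\mathbb Z}e^{-i\omega h}r_h,
\]
and $\mathcal F_\omega$ denotes the non-negative operator with kernel $f_\omega$. The measure of Bagchi et al.\ (2018) is
\[
M_0^2=\int_{-\pi}^\pi\Big\|f_\omega-\frac{r_0}{2\pi}\Big\|_2^2\,d\omega=\frac1\pi\sum_{h\ge1}\|r_h\|_2^2 .
\]
For $L\ge1$ let $\mathcal P_L$ be the class of all such series with the following properties.
\begin{itemize}
\item[(A1)] $\{X_t\}_{t\le0}$ and $\{X_t\}_{t>L}$ are independent.
\item[(A2)] $2\pi\tr\mathcal F_\omega\le2$ for all $\omega$.
\item[(A3)] For all $n$ and all bounded Lipschitz functions $\Phi:\HH^n\to\R$,
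\[
\Var\Phi(X_1,\dots,X_n)\le2\,\E|\nabla\Phi|^2(X_1,\dots,X_n).
\]
\end{itemize}
Here $\HH^n$ carries its Hilbert norm and $|\nabla\Phi|(x)=\limsup_{y\to x}|\Phi(y)-\Phi(x)|/\|y-x\|$. The constant $2$ only fixes the unit of measurement. Since $\|f_\omega\|_2\le\tr\mathcal F_\omega$, we have $M_0^2\le 2/\pi<1$ on $\mathcal P_L$.

For Gaussian series (A3) follows from (A2) and the Gaussian Poincar\'e inequality. The same inequality gives (A3) for suitably scaled Lipschitz filters of i.i.d.\ standard normal variables $\varepsilon_t$. An example is $X_t=\frac12\sin(\varepsilon_t)\cos(\varepsilon_{t-L})e_1$, which is a dependent white noise. For the lower bounds we use the subclass $\mathcal G_L\subset\mathcal P_L$ of series $X_t=x_te_1$, where $\{x_t\}$ is a scalar $L$-dependent Gaussian series with unit variance whose spectral density satisfies $\frac12\le2\pi f_\omega\le\frac32$.

An \emph{$s$-bit procedure} starts in a fixed state $W_0$ and computes
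\[
W_t=\phi_t(W_{t-1},X_t,R)\in\{0,1\}^s,\qquad t=1,\dots,T.
\]
Its output is a function of $(W_T,R)$. The maps $\phi_t$ are arbitrary measurable maps, and $R$ is a random element independent of the data. As usual in the public randomness model, $R$ is not counted as memory [but see Remark \ref{rem}(b)]. A test is a procedure with output $\psi\in\{0,1\}$, and its risk over a class $\mathcal P$ is
\[
\mathcal E(\psi;\mathcal P,\Delta,\rho)=\sup_{\mathcal P:\,M_0^2\le\Delta}\P(\psi=1)+\sup_{\mathcal P:\,M_0^2\ge\Delta+\rho}\P(\psi=0).
\]
The hypothesis of white noise is the case $\Delta=0$.

Throughout, $T\ge12L$ and $\ell=\log T$. The letters $C$ and $c$ denote positive absolute constants which may change from line to line. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms of a matrix. We write $\KL$ for the Kullback--Leibler divergence and $I(\cdot\,;\cdot)$ for the mutual information.

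\section{White noise testing with limited memory}\label{sec3}

We first express $M_0^2$ through quantities which can be computed from eight running sums. A \emph{seed} $\theta=(\omega_1,\omega_2,\zeta,\zeta')$ has independent components. The frequencies $\omega_1,\omega_2$ are uniform on $\{2\pi j/(4L):0\le j<4L\}$, and $\zeta,\zeta'$ are sequences of i.i.d.\ standard normal variables. For $x\in\HH$ put $\zeta(x)=\sum_i\zeta_i\langle x,e_i\rangle$. For each $x$ this series converges almost surely, and we set it to zero otherwise. For a block $x=(x_1,\dots,x_{4L})\in\HH^{4L}$ define
\[
U(\omega)=\frac1{\sqrt L}\sum_{t=L+1}^{2L}\zeta(x_t)e^{-i\omega t},\qquad
V(\omega)=\frac1{\sqrt L}\sum_{t=1}^{3L}\zeta'(x_t)e^{-i\omega t},
\]
and $A_\theta x=(U(\omega_1),V(\omega_1),U(\omega_2),V(\omega_2))\in\mathbb C^4=\R^8$. Let
\[
Q(u_1,v_1,u_2,v_2)=(\operatorname{Re}+\operatorname{Im})(u_1\overline{v_1}-u_2\overline{v_2}),\qquad
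Z^0=Q\big(A_\theta(X_1,\dots,X_{4L})+N\big),
\]
where $N$ is an independent standard normal vector in $\R^8$. The artificial noise $N$ will be used to bound the dependence between statistics with different seeds.

\begin{lemma}\label{lem:id}
For every series in $\mathcal P_L$, the function $\gamma_0(\theta)=\E[Z^0\mid\theta]$ satisfies $\E\gamma_0^2=4\pi M_0^2$. Moreover,
\begin{equation}\label{parseval}
\E|A_\theta x|^2\le\frac4L\|x\|^2\qquad\text{for every fixed }x\in\HH^{4L}.
\end{equation}
\end{lemma}

\begin{proof}
The map $e_i\otimes e_j\mapsto\zeta_i\zeta_j'$ extends to a linear isometry $\zeta\otimes\zeta'$ from $L^2([0,1]^2,\mathbb C)$ into the square integrable functions of $(\zeta,\zeta')$. We have $\E[\zeta(X_t)\zeta'(X_u)\mid\theta]=(\zeta\otimes\zeta')(r_{t-u})$. For each $t$ in the sum $U$, the sum $V$ contains all $u$ with $|t-u|\le L$. The noise $N$ does not change the mean of $Q$, and therefore
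\[
\gamma_0(\theta)=2\pi(\operatorname{Re}+\operatorname{Im})(\zeta\otimes\zeta')(f_{\omega_1}-f_{\omega_2}).
\]
Changing the sign of both frequencies conjugates $f_{\omega_1}-f_{\omega_2}$, so the product of the real and the imaginary part has mean zero. Since $\E e^{i\omega_1h}=0$ for $0<|h|<4L$, it follows that
\[
\E\gamma_0^2=4\pi^2\,\E\|f_{\omega_1}-f_{\omega_2}\|_2^2=2\sum_{h\ne0}\|r_h\|_2^2=4\pi M_0^2.
\]
By the same orthogonality, each of the four complex coordinates of $A_\theta x$ has second moment at most $\|x\|^2/L$.
\end{proof}

Let $K=\lceil C_0\ell^3\rceil$ for a sufficiently large absolute constant $C_0$. We replace $Z^0$ by the \emph{block statistic} $Z$, obtained by projecting $Z^0$ onto $[-K,K]$ and rounding to the nearest multiple of $1/T$. Put $\gamma(\theta)=\E[Z\mid\theta]$. The last $L$ curves of a block are not used. Hence the statistics of consecutive blocks, computed with the same seed, fresh noise and time counted from the start of each block, are i.i.d.\ given $\theta$. As in Bagchi et al.\ (2018), we estimate a square by a product of two separate estimates, which now come from different periods of time.

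It remains to decide how long a seed is kept. Weak deviations that affect all frequencies call for long periods, whereas a narrow spectral peak is found only if many frequencies are tried. We therefore use all dyadic lengths. Let $k\ge0$ be the largest integer with $12L2^k\le T$, cut the first $12L2^k$ observations into $3\cdot2^k$ blocks, and put $\Lambda=8K\sqrt\ell$.

\begin{itemize}
\item[(1)] A \emph{run of level} $j\in\{0,\dots,k\}$ draws a seed and computes the statistics of $3\cdot2^j$ consecutive blocks. Let $\bar Z_i$ be the mean of the first $2^i$ of them. We say that there is an alarm at $i$ if $|\bar Z_i|>\Lambda2^{-i/2}$. For $j<k$ let $B_j$ be the event that the first alarm among $i=0,1,\dots$ occurs at $j$. Let $B_k$ be the event that there is no alarm at any $i<k$. The run returns
\[
Y=1_{B_j}\bar Z'\bar Z'',
\]
where $\bar Z'$ and $\bar Z''$ are the means over the second and the last third of its blocks.
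\item[(2)] A \emph{lane of level} $j$ covers all blocks by $2^{k-j}$ consecutive runs with independent seeds. It returns the mean $\bar Y$ of their results.
\item[(3)] For every level $j$ we operate $m$ lanes in parallel, with independent seeds and noise. The mean of their results is $\widehat Y_j$.
\end{itemize}

The estimator $\widehat M^2_{T,s}$ is the projection of $(4\pi)^{-1}\sum_{j=0}^k\widehat Y_j$ onto $[0,1]$. The running sums are kept in the fixed-point arithmetic specified in Section \ref{sec:prec}, where we show that $C_1m\ell^2$ bits suffice for an absolute constant $C_1\ge1$. Accordingly we choose $m=\min\{L,\lfloor s/(C_1\ell^2)\rfloor\}$.

The next two theorems are our main results. Their proofs are deferred to Sections \ref{sec6}--\ref{sec8}.

\begin{thm}\label{thm:up}
If $T\ge12L$ and $s\ge C_1\log^2T$, then $\widehat M^2_{T,s}$ is an $s$-bit procedure. For every series in $\mathcal P_L$,
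\[
\big\{\E(\widehat M^2_{T,s}-M_0^2)^2\big\}^{1/2}\le C_2(\log T)^8\,\varrho(M_0^2),
\]
where $\varrho$ is defined in \eqref{rate} and $C_2\ge1$ is an absolute constant.
\end{thm}

\begin{thm}\label{thm:low}
For every $\alpha\in(0,1)$ there are constants $c_\alpha>0$ and $T_\alpha$ with the following property. Let $T\ge\max\{12L,T_\alpha\}$, $s\ge1$, $0\le\Delta\le1/250$ and
\[
0<\rho\le c_\alpha\bigg(\frac{L}{T\sqrt{\bar s}\,\log^3T}+\sqrt{\frac{\Delta L}{T\bar s}}\bigg).
\]
Then every $s$-bit test $\psi$ satisfies $\mathcal E(\psi;\mathcal G_L,\Delta,\rho)\ge1-\alpha$.
\end{thm}

\begin{remark}\label{rem}~
\begin{itemize}
\item[(a)] Estimating a squared norm by random projections goes back to Alon et al.\ (1999), and products of two projections were used by Indyk and McGregor (2008). Dividing the effort among dyadic signal sizes is Levin's work investment strategy [see Goldreich (2017)]. The events $B_j$ turn this search strategy into an unbiased estimator of $\E\gamma^2$.
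\item[(b)] The proof of Theorem \ref{thm:up} uses only two properties of the independent sequences $\zeta$ and $\zeta'$. Their entries are orthonormal, and $(\E|\zeta(x)|^p)^{1/p}\le\sqrt p\,\|x\|$ for $p=4\lceil\ell\rceil+4$. If the curves are recorded as vectors in $\R^d$, then $p$-wise independent random signs have both properties and can be generated from $O(p\log(2d))$ bits. Each noise vector is used only once. Storing the seeds therefore increases the memory only by a factor $O(\log(2d))$.
\item[(c)] For $s\ge L$ the rate becomes $\sqrt L/T+\sqrt{\Delta/T}$, the familiar rate for a quadratic functional of $L$ parameters. The new content of the theorems lies in the range $s<L$.
\end{itemize}
\end{remark}

\section{Finite sample properties}\label{sec4}

The bound of Theorem \ref{thm:up} is non-asymptotic and can be inverted. For $\alpha\in(0,1/3)$ put $\kappa=C_2\alpha^{-1/2}\ell^8$ and
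\[
\mathcal I=\big\{\mu\ge0:\ |\widehat M^2_{T,s}-\mu|\le\kappa\varrho(\mu)\big\}.
\]
This set is an interval because $\varrho$ is concave. Let $\psi_\Delta$ be the test which rejects if $\mathcal I\cap[0,\Delta]=\emptyset$.

\begin{cor}\label{cor}
Suppose that the assumptions of Theorem \ref{thm:up} hold.
\begin{itemize}
\item[(a)] For every series in $\mathcal P_L$ we have $\P(M_0^2\in\mathcal I)\ge1-\alpha$.
\item[(b)] For every $\Delta\ge0$ the test $\psi_\Delta$ has level $\alpha$, and $\mathcal E(\psi_\Delta;\mathcal P_L,\Delta,9\kappa^2\varrho(\Delta))\le2\alpha$.
\item[(c)] For $T\ge C$, the minimax root mean squared error of $s$-bit estimators of $M_0^2$ over $\mathcal P_L$ lies between $c\sqrt{L/(T\bar s)}$ and $C\ell^8\sqrt{L/(T\bar s)}$.
\end{itemize}
\end{cor}

\begin{proof}
Part (a) is Chebyshev's inequality, and it implies the statement on the level. Suppose that $x=M_0^2-\Delta\ge0$ and that $\mathcal I$ contains both $M_0^2$ and a point of $[0,\Delta]$. Then
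\[
x\le2\kappa\varrho(M_0^2)\le2\kappa\varrho(\Delta)+2\kappa\sqrt{xL/(T\bar s)}.
\]
Hence $x\le4\kappa\varrho(\Delta)+4\kappa^2L/(T\bar s)\le8\kappa^2\varrho(\Delta)$, which proves (b). The upper bound in (c) follows from $M_0^2\le1$ and $L\le T$. For the lower bound, use Theorem \ref{thm:low} with $\alpha=1/2$, $\Delta=1/250$ and the largest admissible $\rho$. An estimator with root mean squared error below $\rho/4$, compared with $\Delta+\rho/2$, would give a test of risk below $1/2$.
\end{proof}

By Theorem \ref{thm:low} and part (b), $\varrho(\Delta)$ is the minimax separation rate for $\Delta\le1/250$, up to powers of $\log T$, over every class between $\mathcal G_L$ and $\mathcal P_L$. The risk is symmetric in the two hypotheses, so the same rate governs the tests for similarity to white noise of Bagchi et al.\ (2018). Solving \eqref{rate} for $s$ shows that a gap $\rho\ge\sqrt L/T+\sqrt{\Delta/T}$ requires a memory of order
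\[
1+\frac{L^2}{T^2\rho^2}+\frac{\Delta L}{T\rho^2}.
\]
Table \ref{tab} lists some special cases.

\begin{table}[ht]
\centering
\caption{\it Necessary and sufficient memory, up to powers of $\log T$ in $\rho$ and $s$.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
Null hypothesis & Range $L$ & Gap $\rho$ & Bits\\
\hline
white noise & $L\asymp T$ & $T^{-1/2}\le\rho\le c$ & $\rho^{-2}$\\
white noise & any & $T^{-1/2}$ & $1+L^2/T$\\
white noise & any & $\sqrt L/T$ & $L$\\
$M_0^2\le\Delta$, fixed small $\Delta>0$ & any & $T^{-1/2}$ & $L$\\
\hline
\end{tabular}
\end{table}

The tests of Bagchi et al.\ (2018) for white noise and for relevant deviations both work at the resolution $T^{-1/2}$. With limited memory the two problems separate. For white noise, polylogarithmic memory gives this resolution exactly as long as $L$ does not exceed $\sqrt T$, again up to logarithms. For relevant deviations one needs essentially as many bits as there are lags.

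\begin{remark}
If the null hypothesis is that the curves are i.i.d.\ and satisfy (A2) and (A3), then $L$ need not be known. Such a series belongs to every $\mathcal P_L$. For $s\ge C\ell^3$ one can run $\psi_0$ simultaneously for $L=\lfloor T/12\rfloor$ and all smaller powers of two, dividing the memory and the level equally, and reject if one of the tests rejects. By Corollary \ref{cor}(b) this costs only a further power of $\log T$.
\end{remark}

\section{Conclusions}\label{sec5}

We have determined, up to logarithmic factors, the memory needed to estimate the distance of a functional time series from white noise and to test classical and precise hypotheses about it. Products of unsmoothed periodogram-type statistics lead to a procedure that attains the optimal rate at every memory size above $C_1\log^2T$. In this sense functional data are no more expensive than scalar data.

The constants and the powers of $\log T$ have not been optimized, and the interval $\mathcal I$ would need a sharper calibration for practical use. The exact logarithmic factors remain open, as does the effect of several passes over the data. It would also be of interest to replace (A1) and (A3) by cumulant conditions.

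\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. \emph{J. Comput. System Sci.} 58, 137--147.

Bagchi, P., Characiejus, V. and Dette, H. (2018). A simple test for white noise in functional time series. \emph{J. Time Ser. Anal.} 39, 54--74. arXiv:1612.04996.

Berg, T., Ordentlich, O. and Shayevitz, O. (2024). Statistical inference with limited memory: a survey. \emph{IEEE J. Sel. Areas Inf. Theory} 5, 623--644.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10, 1028--1052.

Box, G. E. P. and Pierce, D. A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{J. Amer. Statist. Assoc.} 65, 1509--1526.

Butucea, C. and Zgheib, R. (2016). Sharp minimax tests for large Toeplitz covariance matrices with repeated observations. \emph{J. Multivariate Anal.} 146, 164--176.

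Chang, J., Jiang, Q., Qiao, X. and Yang, L. (2026). Testing for functional white noise in high dimensions. arXiv:2607.20877.

Characiejus, V. and Rice, G. (2020). A general white noise test based on kernel lag-window estimates of the spectral density operator. \emph{Econom. Stat.} 13, 175--196.

Crouch, M. S. and McGregor, A. (2011). Periodicity and cyclic shifts via linear sketches. \emph{Proc. APPROX-RANDOM}.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. \emph{Proc. COLT}. arXiv:1803.01420.

Dette, H., Kinsvater, T. and Vetter, M. (2011). Testing non-parametric hypotheses for stationary processes by estimating minimal distances. \emph{J. Time Ser. Anal.} 32, 447--461.

Diakonikolas, I., Gouleakis, T., Kane, D. M. and Rao, S. (2019). Communication and memory efficient testing of discrete distributions. \emph{Proc. COLT}. arXiv:1906.04709.

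Ermakov, M. S. (1994). A minimax test for hypotheses on a spectral density. \emph{J. Math. Sci.} 68, 475--483.

Gabrys, R. and Kokoszka, P. (2007). Portmanteau test of independence for functional observations. \emph{J. Amer. Statist. Assoc.} 102, 1338--1348.

Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Goldreich, O. (2017). \emph{Introduction to Property Testing}. Cambridge University Press.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. \emph{Proc. STOC}. arXiv:1901.09100.

Hong, Y. (1996). Consistent testing for serial correlation of unknown form. \emph{Econometrica} 64, 837--864.

Horv\'ath, L., Hu\v skov\'a, M. and Rice, G. (2013). Test of independence for functional data. \emph{J. Multivariate Anal.} 117, 100--119.

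Indyk, P. and McGregor, A. (2008). Declaring independence via the sketching of sketches. \emph{Proc. SODA}.

Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

\emph{Memory-sample tradeoffs in high-dimensional statistics}. Preprint, arXiv:2612.42591.

Otto, F. and Reznikoff, M. G. (2007). A new criterion for the logarithmic Sobolev inequality and two applications. \emph{J. Funct. Anal.} 243, 121--157.

P\u atra\c scu, M. and Demaine, E. D. (2006). Logarithmic lower bounds in the cell-probe model. \emph{SIAM J. Comput.} 35, 932--963.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

\endgroup

\section{Proof of Theorem \ref{thm:up}}\label{sec6}

We first assume that the vectors $A_\theta x$ are computed exactly. We bound the bias, the variance of one lane and the covariance between lanes. Finite precision is treated in the last step. We write $M_0=(M_0^2)^{1/2}$.

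\subsection{The bias}

Fix $\omega$ and a set $J$ of at most $3L$ indices, and let $S=L^{-1/2}\sum_{t\in J}X_t\cos(\omega t)$, or the same sum with sines. Assumption (A2) implies $\E\|\sum_ta_tX_t\|^2\le2\sum_ta_t^2$, so $\E\|S\|^2\le6$. Moreover, $\|S\|$ is a $\sqrt3$-Lipschitz function of the data. A Poincar\'e inequality implies exponential concentration of Lipschitz functions [see Section 3.1 of Ledoux (2001)], and thus (A3) gives $(\E\|S\|^p)^{1/p}\le Cp$. Conditioning on $S$, we obtain $(\E|\zeta(S)|^p)^{1/p}\le Cp^{3/2}$.

Take $p=2r$ with $r=2\lceil\ell\rceil+2$. As $Q$ is a fixed quadratic form, $(\E|Z^0|^r)^{1/r}\le Cr^3\le e^{-2}K$ if $C_0$ is large enough. Consequently
\[
\E\big[(Z^0)^21\{|Z^0|>K\}\big]\le K^2e^{-2r}\le CT^{-2}.
\]
Together with the rounding error this shows $\E(\gamma-\gamma_0)^2\le\E(Z-Z^0)^2\le CT^{-2}$. By Lemma \ref{lem:id} and $M_0\le1$,
\begin{equation}\label{bias}
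(\E\gamma^2)^{1/2}\le C(M_0+T^{-1}),\qquad|\E\gamma^2-4\pi M_0^2|\le C/T.
\end{equation}

Put $p_j(\theta)=\P(B_j\mid\theta)$. If $B_0,\dots,B_k$ are defined on one and the same sequence of block statistics, they partition the sample space. Hence $\sum_jp_j(\theta)=1$. In a run of level $j$, the factors $1_{B_j}$, $\bar Z'$ and $\bar Z''$ depend on different blocks and are independent given $\theta$. Therefore
\begin{equation}\label{moments}
\E[Y\mid\theta]=p_j\gamma^2,\qquad\E[Y^2\mid\theta]\le p_j(\gamma^2+K^22^{-j})^2.
\end{equation}
In particular $\sum_j\E\widehat Y_j=\E\gamma^2$.

\subsection{The variance of one lane}

\begin{lemma}\label{lem:lane}
For a lane of any level,
\[
\Var\bar Y\le v^2:=36\Lambda^22^{-k}\E\gamma^2+10K^44^{-k}.
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality,
\[
\P\big(|\bar Z_i-\gamma|>\tfrac12\Lambda2^{-i/2}\mid\theta\big)\le2\exp\{-\Lambda^2/(8K^2)\}=2T^{-8}.
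\]
This gives $p_j\le2T^{-8}$ in two cases. The first is $|\gamma|>3\Lambda2^{-j/2}$. Here $j\ge1$ because $|\gamma|\le K$, and $B_j$ requires that there is no alarm at $j-1$. The second is $j<k$ and $|\gamma|<\frac12\Lambda2^{-j/2}$, where $B_j$ requires an alarm at $j$. In both cases \eqref{moments} yields $\E[Y^2\mid\theta]\le8K^4T^{-8}$.

In all other cases $\gamma^4\le9\Lambda^22^{-j}\gamma^2$, and if $j<k$ we also have $K^22^{-j}\le\gamma^2$. It follows that
\[
\E Y^2\le36\Lambda^22^{-j}\E\gamma^2+2K^44^{-k}1\{j=k\}+8K^4T^{-8}.
\]
The runs of a lane are i.i.d.\ by (A1), so $\Var\bar Y\le2^{j-k}\E Y^2$. Since $T^{-8}\le4^{-k}$, the assertion follows.
\end{proof}

\subsection{The dependence between lanes}

Different lanes process the same data. The next lemma shows that up to $L$ of them nevertheless behave like independent copies.

\begin{lemma}\label{lem:cov}
For every lane, $\Var\big(\E[\bar Y\mid X_1,\dots,X_T]\big)\le8L^{-1}\Var\bar Y$.
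\end{lemma}

\begin{proof}
Let $\Theta$ collect the seeds of the lane. For $x\in\HH^T$ let $\mathbf A_\Theta x$ collect the vectors $A_\theta$ of all blocks, and let $\mathbf N$ collect the noise. Then $\bar Y-\E\bar Y=\phi(\Theta,\mathbf A_\Theta x+\mathbf N)$ at $x=(X_1,\dots,X_T)$, where $\phi$ is bounded and measurable.

For fixed $x$ let $p_x$ be the density of $(\Theta,\mathbf A_\Theta x+\mathbf N)$ with respect to the product of the law of $\Theta$ and Lebesgue measure. The formula for the Hellinger distance of normal laws and \eqref{parseval} give
\[
\int(\sqrt{p_x}-\sqrt{p_y})^2=2\,\E\big[1-e^{-|\mathbf A_\Theta(x-y)|^2/8}\big]\le\frac{\|x-y\|^2}{L}.
\]
Define $\Phi(x)=\int\phi\,p_x$ and $\Gamma(x)=\int\phi^2p_x$. Both functions are bounded and continuous. By the Cauchy--Schwarz inequality,
\[
|\Phi(x)-\Phi(y)|\le\big(\sqrt{\Gamma(x)}+\sqrt{\Gamma(y)}\big)\frac{\|x-y\|}{\sqrt L}.
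\]
Thus $\Phi$ is Lipschitz and $|\nabla\Phi|^2\le4\Gamma/L$. Now apply (A3) and note that $\E\Gamma(X_1,\dots,X_T)=\Var\bar Y$.
\end{proof}

Given the data, the $m\le L$ lanes of one level are i.i.d. Hence $\Var\widehat Y_j\le v^2/m+8v^2/L\le9v^2/m$. We have $k+1\le C\ell$, $2^{-k}\le24L/T$, $m\ge\bar s/(2C_1\ell^2)$ and $\Lambda+K^2\le C\ell^6$. Minkowski's inequality and \eqref{bias} therefore give
\begin{align}
\Big\{\E\Big(\frac1{4\pi}\sum_{j=0}^k\widehat Y_j-M_0^2\Big)^2\Big\}^{1/2}
&\le\frac CT+\frac{C\ell^8}{\sqrt{\bar s}}\bigg((M_0+T^{-1})\sqrt{\frac LT}+\frac LT\bigg)\notag\\
&\le C\ell^8\varrho(M_0^2),\label{mse}
\end{align}
where we used $\varrho\ge1/T$. The projection onto $[0,1]$ does not increase the error.

\subsection{Finite precision}\label{sec:prec}

Each lane keeps the eight partial sums of $A_\theta x$ for the current block. Every increment is rounded to a multiple of $T^{-10}$, and every partial sum is projected onto $[-T^{10},T^{10}]$. At the end of a block the noise is added, $Z$ is computed and the sums are reset. In addition, the lane keeps three sums of block statistics, the alarm status and the sum of the results of its completed runs. These sums are polynomially bounded multiples of $4^{-k}T^{-2}$ and can be stored exactly. A lane thus needs $O(\ell)$ bits, and all $(k+1)m$ lanes need at most $C_1m\ell^2\le s$ bits.

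There are at most $(k+1)L\le T$ lanes, and hence at most $8T^2$ updates of partial sums. Each exact partial sum has second moment at most $6$. By Chebyshev's inequality, with probability at least $1-CT^{-18}$ none of the projections onto $[-T^{10},T^{10}]$ has an effect. In this case the rounding errors add up to at most $8T^{-8}$.

Given the data and the seeds, the noisy vectors of all lanes and blocks are jointly normal with identity covariance, in the exact version and in the rounded version. The total variation distance of two such laws is at most the distance of their means. So the laws of the two estimators differ by at most $CT^{-8}$ in total variation. Both estimators take values in $[0,1]$, and hence their mean squared errors differ by at most $CT^{-8}$. Together with \eqref{mse} this completes the proof. \qed

\section{Proof of Theorem \ref{thm:low}}\label{sec7}

All series in this section are scalar. For two laws $P,P'$ of the observations put
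\[
d_s(P,P')=\sup_\psi|P(\psi=1)-P'(\psi=1)|,
\]
where the supremum is taken over all $s$-bit tests. This pseudo-metric is bounded by the total variation distance. By conditioning on $R$ we may restrict the supremum to deterministic procedures. We use the following data processing inequality, which is proved in Section \ref{sec:sdpi}.

\begin{lemma}\label{lem:sdpi}
Let $\mathcal K_1,\mathcal K_2$ be closed convex sets with non-empty interior in Euclidean spaces. Let $(X,Y)$ have a density proportional to $e^{-\Psi}1_{\mathcal K_1\times\mathcal K_2}$, where $\Psi$ is smooth and $\|\nabla^2\Psi-I\|\le\eta\le\frac12$ on $\mathcal K_1\times\mathcal K_2$. If $W$ is a function of $X$ with at most $2^s$ values, then $I(W;Y)\le4\eta^2s$.
\end{lemma}

We also note that for a real square matrix $M$ with $\|M\|\le\frac12$,
\begin{equation}\label{logdet}
-\log\det(I-M)=\sum_{j\ge1}\frac{\tr M^j}{j}\le\tr M+\|M\|_F^2,
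\end{equation}
because $|\tr M^j|\le\|M\|_F^2\|M\|^{j-2}$ for $j\ge2$.

\subsection{Correlation at a single lag}

For $0\le\beta\le\frac12$ let $P_\beta$ be the law of the Gaussian series with unit variance, autocovariance $\beta$ at lag $L$ and no other correlation. Thus $P_0$ is standard Gaussian white noise. The next result is a sequential version of the one-way bound of Hadar et al.\ (2019).

\begin{prop}\label{prop:one}
For $0\le\beta\le\frac18$ we have $d_s(P_\beta,P_0)\le C\beta\sqrt{T\bar s/L}$.
\end{prop}

\begin{proof}
Under $P_\beta$ the covariance matrix $\Sigma$ of any stretch of observations satisfies $\|\Sigma-I\|\le2\beta$ and $\|\Sigma^{-1}-I\|\le3\beta$. Cut the sample into consecutive segments $Y_1,Y_2,\dots$ of length $L$, the last one possibly shorter. Each segment is standard normal under both laws, and under $P_0$ it is independent of the past.

Fix a deterministic procedure, and let $k_j$ be the divergence of the law of its state after $j$ segments under $P_\beta$ from that under $P_0$. The next such state is a function of $(W_{jL},Y_{j+1})$. Hence, with the information computed under $P_\beta$,
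\[
k_{j+1}\le k_j+I(W_{jL};Y_{j+1})\le k_j+36\beta^2s
\]
by Lemma \ref{lem:sdpi}. The divergence for the final state is therefore at most $C\beta^2sT/L$. It is also at most the divergence for the whole sample, which is $-\frac12\log\det\Sigma\le T\beta^2$ by \eqref{logdet}. Pinsker's inequality gives the assertion.
\end{proof}

\subsection{Correlation spread over all lags}\label{sec:many}

Let $T'$ be the power of two with $T\le T'<2T$. A procedure for $T$ observations can be regarded as one for $T'$ observations which ignores the last $T'-T$. For $z\in\R^n$ write $\hat z(\omega)=\sum_{t=1}^nz_te^{it\omega}$.

We use the Salem--Zygmund bound in the following form. There is an absolute constant $D\ge1$ such that every random vector $z$ of dimension at most $n\le2T$ with $\E e^{\langle u,z\rangle}\le e^{|u|^2}$ for all $u$ satisfies
\begin{equation}\label{sz}
\P\big(\|\hat z\|_\infty>D\sqrt{n\ell}\big)\le T^{-10}.
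\end{equation}
Indeed, by Bernstein's inequality for trigonometric polynomials, $\|\hat z\|_\infty$ is at most twice the maximum of $|\hat z|$ over $\lceil4\pi n\rceil$ equispaced points. A union bound over the real and imaginary parts at these points gives \eqref{sz}.

Let $a>0$ satisfy
\begin{equation}\label{small}
T^{-4}\le a^2\le\frac{c_0}{T\ell^3},
\end{equation}
where $c_0$ is a sufficiently small absolute constant. For $n=2,4,\dots,T'$ put $q_n=\min\{L,n-1\}$. For $\xi\in\R^{q_n}$ let
\[
g_\xi(\omega)=2a\sum_{h=1}^{q_n}\xi_h\cos(h\omega),
\]
and let $G_\xi$ be the $n\times n$ Toeplitz matrix with entries $a\xi_{|t-u|}$ for $1\le|t-u|\le q_n$ and zero otherwise. Define
\[
b_n=8aD\sqrt{n\ell},\qquad\Xi_n=\{\xi\in\R^{q_n}:\|g_\xi\|_\infty\le b_n\}.
\]
On $\Xi_n$ we have $\|G_\xi\|\le b_n\le C\sqrt{c_0}/\ell\le\frac12$. Let $\Pi_n$ be the standard normal law conditioned on $\Xi_n$. By \eqref{sz}, the conditioning changes this law by at most $T^{-10}$ in total variation. Finally, put
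\[
\mu_n=\int N(0,I+G_\xi)\,\Pi_n(d\xi),\qquad\mu_1=N(0,1).
\]
Since $q_{T'}=L$, the law $\mu_{T'}$ is a mixture of stationary series in $\mathcal G_L$ with autocovariances $a\xi_1,\dots,a\xi_L$.

The key estimate is the following proposition, which is proved in Section \ref{sec:hess}. Each component of $\mu_n$ deviates from white noise to first order in $a$, but the Hessian of the mixture deviates only to second order.

\begin{prop}\label{prop:hess}
Assume \eqref{small} and let $e^{-\Psi_n}$ be the density of $\mu_n$. For all $z\in\R^n$ with $\|\hat z\|_\infty\le2D\sqrt{n\ell}$,
\[
\|\nabla^2\Psi_n(z)-I\|\le\eta_n:=Ca^2n\ell^2,
\]
where $C$ does not depend on $c_0$.
\end{prop}

We combine it with a comparison along the binary tree of time intervals. Accounting for the information that passes from the left to the right half of each interval is reminiscent of the method of P\u atra\c scu and Demaine (2006) for data structures.

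\begin{prop}\label{prop:many}
Under \eqref{small} we have $d_s(\mu_{T'},P_0)\le Ca^2T\ell^2\sqrt{\bar s}+CT^{-5}$.
\end{prop}

\begin{proof}
We first prove the bound with $s$ in place of $\bar s$. Fix $n\in\{2,4,\dots,T'\}$, and put $J=T'/n$ and
\[
\mathcal K=\{x\in\R^{n/2}:\|\hat x\|_\infty\le D\sqrt{n\ell}\}.
\]
Let $\nu$ be $\mu_n$ conditioned on $\mathcal K\times\mathcal K$, and let $\nu',\nu''$ be the laws of the two halves under $\nu$. On $\mathcal K\times\mathcal K$ we have $\|\hat z\|_\infty\le2D\sqrt{n\ell}$, and $\eta_n\le\frac12$ if $c_0$ is small. Thus Lemma \ref{lem:sdpi} applies to $\nu$.

Fix a deterministic procedure and feed it with either $\nu^{\otimes J}$ or $(\nu'\otimes\nu'')^{\otimes J}$. In both cases $W_0,W_n,W_{2n},\dots$ is a Markov chain. Consider one segment $(X,Y)$ of length $n$, and fix the state at its beginning. The state $W$ in the middle is a function of $X$, and the state at the end is a function of $(W,Y)$. Under the second input law, $(W,Y)$ is distributed as the product of its marginals under the first. The divergence of the two transition laws is therefore at most $I(W;Y)\le4\eta_n^2s$, whatever the initial state. The chain rule and Pinsker's inequality give
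\[
d_s\big(\nu^{\otimes J},(\nu'\otimes\nu'')^{\otimes J}\big)\le\eta_n\sqrt{2Js}.
\]

By \eqref{sz}, $\nu$ is within $2T^{-10}$ of $\mu_n$ in total variation. Given $\xi$, the law of either half depends only on the first $q_{n/2}$ coordinates of $\xi$, and for $n=2$ it is $\mu_1$. The laws of these coordinates under $\Pi_n$ and under $\Pi_{n/2}$ are both within $T^{-10}$ of the standard normal law. Hence $\nu'$ and $\nu''$ are within $4T^{-10}$ of $\mu_{n/2}$, and
\[
d_s\big(\mu_n^{\otimes J},\mu_{n/2}^{\otimes2J}\big)\le Ca^2\ell^2\sqrt{snT'}+10JT^{-10}.
\]
We sum over $n=2,4,\dots,T'$. Both sums are geometric and $\mu_1^{\otimes T'}=P_0$, so
\[
d_s(\mu_{T'},P_0)\le Ca^2T\ell^2\sqrt s+20T^{-9}.
\]

It remains to prove the bound with $L$ in place of $\bar s$. For this we use the usual second moment method, which does not involve the memory. Put $\delta=a^2T'$. We may assume that $\delta^2\ell L\le1$, as the bound is trivial otherwise. For independent $\xi,\xi'\sim\Pi_{T'}$, a Gaussian integration gives
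\[
1+\chi^2(\mu_{T'}\|P_0)=\E\det(I-G_\xi G_{\xi'})^{-1/2}.
\]
Here $\tr(G_\xi G_{\xi'})=2a^2\sum_h(T'-h)\xi_h\xi_h'$ and $\|G_\xi G_{\xi'}\|_F^2\le2b_{T'}^2\delta|\xi'|^2\le C\delta^2\ell|\xi'|^2$. We apply \eqref{logdet}, remove the conditioning on $\Xi_{T'}$ at the cost of a factor $(1-T^{-10})^{-2}$, and integrate out $\xi$. With $\xi'$ now standard normal, and with $\delta^2\ell$ small by \eqref{small}, this yields
\[
1+\chi^2(\mu_{T'}\|P_0)\le(1+CT^{-10})\,\E e^{C\delta^2\ell|\xi'|^2}\le1+C\delta^2\ell L+CT^{-10}.
\]
The total variation distance is at most $\sqrt{\chi^2}$, which completes the proof.
\end{proof}

\subsection{Completion of the proof}

We move the null hypothesis to $M_0^2=\Delta$ by adding an independent series of known law, a device also used by Hadar et al.\ (2019). Put $\beta_0=\sqrt{\pi\Delta}\le\frac18$. Let $x'\sim P_{2\beta_0}$ be independent of a series $x$, and set
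\[
X_t=\frac{x_t+x_t'}{\sqrt2}\,e_1.
\]
An $s$-bit test applied to $X$ is an $s$-bit test applied to $x$, because $x'$ can be included in $R$. If $x\sim P_0$, then $X\in\mathcal G_L$ and $M_0^2=\Delta$. Let $0<\epsilon\le\min\{c_0,1/16\}$ and write
\[
u=\frac{L}{T\sqrt{\bar s}\,\ell^3},\qquad w=\sqrt{\frac{\Delta L}{T\bar s}}.
\]

\underline{Case I: $w>\epsilon^4u$.} Take $x\sim P_{2\beta}$ with $\beta=\epsilon\sqrt{L/(T\bar s)}\le\frac1{16}$. Then $X\in\mathcal G_L$ and
\[
M_0^2=(\beta_0+\beta)^2/\pi\ge\Delta+\epsilon w\ge\Delta+\epsilon^5(u+w)/2.
\]
By Proposition \ref{prop:one}, every $s$-bit test has risk at least $1-C\epsilon$ for $\rho\le\epsilon^5(u+w)/2$.

\underline{Case II: $w\le\epsilon^4u$.} Take $a^2=\epsilon u/L$, which satisfies \eqref{small} if $T$ is large in terms of $\epsilon$. Draw $\xi\sim\Pi_{T'}$, and let $x$ be the Gaussian series with spectral density $(1+g_\xi)/(2\pi)$. Given $\xi$, we have $X\in\mathcal G_L$ and
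\[
\pi M_0^2=\pi\Delta+a\beta_0\xi_L+a^2|\xi|^2/4.
\]
Since $a^2\le L/(T\bar s)$, we have $a\beta_0\le2w\le2\epsilon^4u$. On the event $\{|\xi|^2\ge\epsilon L,\ |\xi_L|\le1/\epsilon\}$ it follows that
\[
\pi(M_0^2-\Delta)\ge\epsilon^2u/4-2\epsilon^3u\ge\epsilon^2u/8\ge\pi\epsilon^5(u+w)/2.
\]
By the Chernoff bound $\P(\chi^2_L\le\epsilon L)\le(e\epsilon)^{L/2}$, the complement of this event has probability at most $\sqrt{e\epsilon}+\epsilon^2+T^{-10}$. Proposition \ref{prop:many} gives $d_s(\mu_{T'},P_0)\le C\epsilon+CT^{-5}$. Hence every $s$-bit test has risk at least $1-C\sqrt\epsilon-CT^{-5}$ for $\rho\le\epsilon^5(u+w)/2$.

Choosing first $\epsilon$ and then $T_\alpha$ in terms of $\alpha$, we obtain the theorem with $c_\alpha=\epsilon^5/2$. \qed

\section{More technical details}\label{sec8}

We call a probability measure $\nu$ on a Euclidean space \emph{strongly log-concave} if its density is the product of $e^{-|x|^2/4}$ and a log-concave function, which may vanish outside a convex set. Such a measure satisfies the Poincar\'e, sub-Gaussian, logarithmic Sobolev and transportation inequalities
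\begin{align}
\Var_\nu F&\le2\,\E_\nu|\nabla F|^2,&\E_\nu e^{\langle u,x-\E_\nu x\rangle}&\le e^{|u|^2},\label{lc1}\\
\KL(\nu'\|\nu)&\le\int\Big|\nabla\log\frac{d\nu'}{d\nu}\Big|^2d\nu',&\mathcal W_2^2(\nu',\nu)&\le4\KL(\nu'\|\nu)\label{lc2}
\end{align}
[see Bobkov and Ledoux (2000) and Chapters 5 and 6 of Ledoux (2001)]. Here $\mathcal W_2$ is the quadratic Wasserstein distance, and functions under a gradient are assumed to be smooth on the support of $\nu$. By the theorem of Pr\'ekopa (1973), marginals of log-concave functions are log-concave. Hence marginals of strongly log-concave measures are strongly log-concave.

\subsection{Proof of Lemma \ref{lem:sdpi}}\label{sec:sdpi}

The argument combines the two inequalities in \eqref{lc2}, as is done for weakly coupled spin systems [see Otto and Reznikoff (2007)]. Since $\nabla^2\Psi\ge\frac12I$, the law $P_X$ of $X$ and the conditional laws $\nu_x$ of $Y$ given $X=x$ are strongly log-concave. The mixed block of $\nabla^2\Psi$ has norm at most $\eta$, and $\mathcal K_1$ is convex. Hence
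\[
\Big|\nabla_y\log\frac{d\nu_x}{d\nu_{x'}}(y)\Big|=|\nabla_y\Psi(x,y)-\nabla_y\Psi(x',y)|\le\eta|x-x'|,
\]
and \eqref{lc2} gives $\KL(\nu_x\|\nu_{x'})\le\eta^2|x-x'|^2$.

Let $w$ be a value with $\P(W=w)>0$. We integrate the last inequality with respect to an optimal coupling of $P_{X|W=w}$ and $P_X$. The joint convexity of the divergence and \eqref{lc2} yield
\[
\KL(P_{Y|W=w}\|P_Y)\le\eta^2\mathcal W_2^2(P_{X|W=w},P_X)\le4\eta^2\KL(P_{X|W=w}\|P_X)=4\eta^2\log\frac1{\P(W=w)}.
\]
Averaging over $w$ bounds $I(W;Y)$ by $4\eta^2$ times the entropy of $W$, which is at most $s\log2$. \qed

\subsection{Proof of Proposition \ref{prop:hess}}\label{sec:hess}

Fix $n$ and $z$, and abbreviate $\delta=a^2n$, $b=b_n=8D\sqrt{\delta\ell}$ and $\Xi=\Xi_n$. By \eqref{small} we have $T^{-4}\le\delta\le2c_0/\ell^3$. The constants $C$ below do not depend on $c_0$. Norms of functions of $\omega$ refer to the measure $d\omega/(2\pi)$ on $[-\pi,\pi]$.

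\medskip
\underline{Step 1: Toeplitz matrices.} For $v\in\R^{q_n}$ we have $G_v=(2\pi)^{-1}\int g_v(\omega)\mathbf e_\omega\mathbf e_\omega^*\,d\omega$, where $\mathbf e_\omega=(e^{-it\omega})_{t=1}^n$. Hence the trace norm of $G_v$ is at most $n\|g_v\|_1$. Moreover, $\|G_v\|_F^2\le2\delta|v|^2$ and $\|g_v\|_2=\sqrt2a|v|$. For $u,y\in\R^n$ the integral representation gives
\begin{equation}\label{toep}
|y^\top G_vy|\le\|g_v\|_1\|\hat y\|_\infty^2,\qquad|u^\top G_vy|\le\sqrt2\,a|v|\,|u|\,\|\hat y\|_\infty.
\end{equation}

The polynomial $\widehat{G_\xi y}$ is the projection of $g_\xi\hat y$ onto the frequencies $1,\dots,n$. The corresponding Dirichlet kernel has $L^1$-norm at most $C\ell$. For $\xi\in\Xi$ and small $c_0$ it follows that
\[
\|\widehat{G_\xi y}\|_\infty\le C\ell b\|\hat y\|_\infty\le\tfrac12\|\hat y\|_\infty.
\]
Put $\Sigma_\xi=I+G_\xi$ and $y_\xi=\Sigma_\xi^{-1}z$. The Neumann series now shows that
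\begin{equation}\label{neumann}
\|\Sigma_\xi^{-1}\|\le2,\qquad\|\hat y_\xi\|_\infty\le2\|\hat z\|_\infty\le4D\sqrt{n\ell}\qquad\text{for all }\xi\in\Xi.
\end{equation}

\underline{Step 2: The posterior is strongly log-concave.} Up to a constant, the log-likelihood is $\lambda(\xi)=-\frac12\log\det\Sigma_\xi-\frac12z^\top\Sigma_\xi^{-1}z$. Its derivatives in a direction $v$ are
\begin{align}
\partial_v\lambda&=-\tfrac12\tr(\Sigma_\xi^{-1}G_v)+\tfrac12y_\xi^\top G_vy_\xi,\label{score}\\
\partial_v^2\lambda&=\tfrac12\tr\big[(\Sigma_\xi^{-1}G_v)^2\big]-y_\xi^\top G_v\Sigma_\xi^{-1}G_vy_\xi\le4\delta|v|^2\le\tfrac12|v|^2.\notag
\end{align}
For $t\in[0,1]$ let $\nu_t$ have a density proportional to $\exp\{-|\xi|^2/2+t\lambda(\xi)\}$ on the compact convex set $\Xi$. Each $\nu_t$ is strongly log-concave, and $\nu_1$ is the posterior law of $\xi$ given $z$. The mean $\bar\xi_t$ of $\nu_t$ is continuous in $t$, and $\bar\xi_0=0$ by symmetry.

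\medskip
\underline{Step 3: The posterior mean.} We claim that
\begin{equation}\label{mean}
\|g_{\bar\xi_1}\|_\infty\le C\delta\ell^2.
\end{equation}
Suppose that $\|g_{\bar\xi_t}\|_\infty\le b/4$ for some $t$. By \eqref{lc1} we can apply \eqref{sz} to $\xi-\bar\xi_t$. Since $2aD\sqrt{n\ell}=b/4$, this gives
\begin{equation}\label{boundary}
\nu_t(\|g_\xi\|_\infty>b/2)\le T^{-10}.
\end{equation}

Fix $\omega$ and take $v=(\cos h\omega)_{h\le q_n}$, so that $g_\xi(\omega)=2a\langle\xi,v\rangle$. We have
\[
g_v(\omega')=a\sum_{h=1}^{q_n}\{\cos h(\omega'-\omega)+\cos h(\omega'+\omega)\},
\]
and therefore $\|g_v\|_1\le Ca\ell$ and $\|g_v\|_\infty\le2an$. The trace norm bound and \eqref{toep}--\eqref{score} show that $|\partial_v\lambda|\le Can\ell^2$ on $\Xi$.

The Lipschitz function $\chi(\xi)=\min\{1,\,2-2\|g_\xi\|_\infty/b\}$ maps $\Xi$ into $[0,1]$ and vanishes on its boundary. It equals one where $\|g_\xi\|_\infty\le b/2$, and $|\partial_v\chi|\le4an/b$ almost everywhere. Integration by parts gives
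\[
\E_{\nu_t}\big[\chi\langle\xi,v\rangle\big]=\E_{\nu_t}\big[t\chi\,\partial_v\lambda+\partial_v\chi\big].
\]
We multiply by $2a$, add $\E_{\nu_t}[(1-\chi)g_\xi(\omega)]$ and use \eqref{boundary}. This yields
\[
|g_{\bar\xi_t}(\omega)|\le C\delta\ell^2+(8\delta/b+b)T^{-10}\le C\delta\ell^2,
\]
where the last step uses $\delta\ge T^{-4}$. Since $\delta\ell^2/b\le\sqrt{2c_0}$, the right-hand side is at most $b/8$ for small $c_0$.

We have shown that the continuous function $t\mapsto\|g_{\bar\xi_t}\|_\infty$ takes no value in $(b/8,b/4]$. It vanishes at $t=0$, and so it is at most $b/8$ on $[0,1]$. The last display therefore holds for $t=1$, which proves \eqref{mean}.

\medskip
\underline{Step 4: The Hessian.} Differentiating the mixture density under the integral sign, we obtain
\[
\nabla^2\Psi_n(z)=\E_{\nu_1}\Sigma_\xi^{-1}-\operatorname{Cov}_{\nu_1}(y_\xi).
\]
The identity $\Sigma_\xi^{-1}=I-G_\xi+G_\xi^2\Sigma_\xi^{-1}$ and \eqref{mean} give
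\[
\|\E_{\nu_1}\Sigma_\xi^{-1}-I\|\le\|g_{\bar\xi_1}\|_\infty+2b^2\le C\delta\ell^2.
\]
For a unit vector $u$ and any direction $v$ we have $\partial_v(u^\top y_\xi)=-(\Sigma_\xi^{-1}u)^\top G_vy_\xi$. By \eqref{toep} and \eqref{neumann}, its absolute value is at most $C\sqrt{\delta\ell}\,|v|$. The Poincar\'e inequality in \eqref{lc1} now gives $\Var_{\nu_1}(u^\top y_\xi)\le C\delta\ell$. Hence $\|\operatorname{Cov}_{\nu_1}(y_\xi)\|\le C\delta\ell$, and the proof is complete. \qed

\end{document}
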